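# The Computational Cost of Bayes Factor Based Variable Selection in the Gaussian Process Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for Bayes factors say that the true set of covariates eventually has the largest marginal likelihood. They do not say whether that set can be found.

We study this question for Gaussian process regression in which the regression function is drawn from the prior and depends on $k$ out of $p$ independent covariates. Let $\rho$ and $\kappa$ be the mean and the mean square of the one-dimensional kernel under the design, and put $t_j=n^2\kappa^j\rho^{2(k-j)}$. If $t_j\ge n^{\varepsilon}$, a search through the subsets of size $j$ recovers the true model. If $t_j\le n^{-\varepsilon}$, any $j$ of the true covariates are jointly independent of the response, up to a vanishing total variation error. In that case no linear combination of statistics involving $j$ covariates at a time improves on the trivial estimator. Moreover, samplers over sparse models that add one covariate per step face a bottleneck lasting $p^{(1-o(1))j}$ steps, however well informed their proposals are.

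For the squared exponential kernel with fixed length-scale and $k\sim\gamma\log n$, there is consequently an explicit interval of $\gamma$ on which Bayes factors identify the true model but both classes of methods need quasi-polynomial time. We determine the exponent exactly.

## 1 Introduction

Bayesian variable selection involves two tasks. One must show that the Bayes factor prefers the true set of covariates, and one must locate that set among exponentially many competitors.

For linear regression both tasks have a developed theory. Yang, Wainwright and Jordan (2016) showed that posterior consistency does not imply rapid mixing of Markov chain Monte Carlo (MCMC), and gave conditions under which both hold. Zhou et al. (2022) showed that informed proposals can remove the dependence of the mixing time on $p$. Gamarnik and Zadik (2022) exhibited geometric obstructions to local search at small sample sizes.

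For Gaussian process regression, the theory concerns the first task. Mukhopadhyay and Bhattacharya (2018) proved almost sure convergence of Bayes factors when the data come from the marginal distribution of the true model and the competing prior means are separated. They allow both $p$ and the true model to grow with $n$. Selection consistency for a fixed regression function was studied by Yang and Pati (2017) and Jiang and Tokdar (2021); see Cai (2026) for a survey. Comminges and Dalalyan (2012) found the statistical limits over smoothness classes.

The second task is left to samplers that add, delete or swap covariates. Examples are those of Savitsky, Vannucci and Sha (2011) and the transdimensional sampler of Mukhopadhyay and Bhattacharya, whose birth move scans all the excluded covariates. We know of no theorem that says how long such a search must take.

Learning theory offers two related facts. For a fixed sparse function, the query complexity of finding the support depends on how many variables must be examined together before any dependence appears (Abbe, Boix-Adserà and Misiakiewicz, 2023; Joshi, Misiakiewicz and Srebro, 2024). For a Gaussian process path this number is one, since every main effect is almost surely nonzero. That suggests the problem is always easy. On the other hand, for Boolean functions of $k$ variables, collisions between inputs allow feature selection by exhaustive search from roughly $2^{k/2}$ examples (Beretta, Harms and Koch, 2025).

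We show that, at a given sample size, a typical Gaussian process path can hide all its low-order effects, and we find exactly how many covariates must be examined together. It is the smallest $j$ for which
$$t_j=n^2\kappa^j\rho^{2(k-j)}$$
is large. This holds for every signal-to-noise ratio, every bounded design density and every bounded sequence of length-scales. We adopt the sampling model of Mukhopadhyay and Bhattacharya with zero prior means, so that all the information lies in the covariance.

The main difficulty is to integrate out the $k-j$ true covariates that are not being examined. The resulting likelihood is a non-Gaussian mixture, and revealing the hidden covariates of earlier observations loses a factor exponential in $k$. We condition the Gaussian process on a convex set of paths. Caffarelli's contraction theorem and two applications of the Maurey–Pisier inequality then reduce the second moment of the likelihood ratio to a Hilbert–Schmidt norm.

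Several other tools are borrowed. The second moment method for mixtures is classical (Ingster and Suslina, 2003). Our statistics of order $j$ are a columnwise version of the low coordinate degree functions of Hopkins (2018) and Kunisky (2024), assessed by the estimation criterion of Schramm and Wein (2022). Bottleneck arguments for planted problems go back to Jerrum (1992). Our lower bounds are unconditional, but they concern these two classes of methods and not all algorithms.

Section 2 describes the model and the two classes. Section 3 proves that small sets of true covariates are invisible, and Section 4 that larger sets can be recognized. Section 5 derives the computational lower bounds and the main theorem. Section 6 gives two illustrations and Section 7 concludes. Auxiliary results are in the Appendix.

## 2 General setup

### 2.1 The Gaussian process prior

Let $g$ be an even, continuous, integrable function on $\mathbb R$ with $g(0)=1$, such that both $g$ and its Fourier transform are strictly positive. The main example is $g(t)=e^{-t^2/2}$; the Matérn correlations also qualify. For an inverse length-scale $a$ and a set $s\subseteq\{1,\dots,p\}$, put
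$$G(u,v)=g(a(u-v)),\qquad K_s(x,x')=\prod_{l\in s}G(x_l,x'_l).$$
Let $X$ be the $n\times p$ design matrix, with rows $x_i$, and let $X_s$ consist of the columns in $s$. Under model $s$,
$$y_i=\sqrt\theta\,f(x_{i,s})+\sqrt{1-\theta}\,\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
Here $f$ is a centered, jointly measurable Gaussian process with covariance $K_s$, and the $\epsilon_i$ are independent standard normal errors. The marginal density $\mathcal M_s(y\mid X_s)$ is centered normal with covariance $\theta\,(K_s(x_i,x_{i'}))_{i,i'}+(1-\theta)I_n$.

### 2.2 The true model

The true set $s_0$ is uniform among the subsets of size $k$, and $y$ follows (2.1) with $s=s_0$. We write $P$ for the law of $(s_0,y,X)$. We write $Q$ for the law under which $y\sim N(0,I_n)$ is independent of $(s_0,X)$, and $\phi_n$ for the $N(0,I_n)$ density.

For $0\le j\le k$, let $P_j$ and $Q_j$ be the corresponding laws of $y$ together with $j$ of the true columns. We assume the following throughout.

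- **(A1)** The entries of $X$ are independent, with a common law $\mu$ on $[0,1]$ that has a bounded density $q$.
- **(A2)** The quantities $\mu$, $g$ and $\theta\in(0,1)$ are fixed, and $a=a_n\ge a_0>0$.
- **(A3)** As $n\to\infty$, we have $p\to\infty$, $\log p=n^{o(1)}$ and $1\le k\le p^{o(1)}$.

Procedures may use the values of $k,a,\theta,g$ and $\mu$. Integrals over covariates are taken with respect to products of $\mu$ unless stated otherwise. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.3 The Bayes factor and two classes of search methods

The Bayes factor is $BF_{s,s_0}=\mathcal M_s(y\mid X_s)/\mathcal M_{s_0}(y\mid X_{s_0})$.

A *statistic of order $j$* is a sum $S=\sum_{|s|\le j}S^{(s)}(y,X_s)$ of arbitrary bounded measurable functions. The best relative risk of such statistics for estimating an inclusion indicator is
$$\mathcal R_j=\inf_S\frac{E\,(S-1\{1\in s_0\})^2}{k/p}.$$
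The trivial choice $S=0$ gives the value $1$. Allowing square integrable summands does not change the infimum. The class therefore covers polynomials of degree $j$ in the data, marginal and interaction screening statistics, and linear combinations of functions of the marginal likelihoods of models with at most $j$ covariates.

A *score* is a family of finite weights $W_s=W_s(y,X_s)\ge0$. Fix a sequence $M=p^{o(1)}$.

- The score is *sparse* if $W_s=0$ for $|s|>M$. Tempered posteriors, information criteria and cross-validation weights, restricted to small models, are examples.
- The score is *Bayesian* if $W_s=\pi(s)\widetilde{\mathcal M}_s(y\mid X_s)$, where $\widetilde{\mathcal M}_s$ is any probability density in $y$ and the prior satisfies $\pi\{s:s\supseteq I\}\le(M/p)^{|I|}$ for all $I$. This allows arbitrary proper priors on the hyperparameters.

An *$\ell$-local sampler* is a Markov chain, given the data, whose state consists of a model and any auxiliary parameters. It adds at most $\ell$ covariates per step, and it has an invariant probability $\Pi$ with $\Pi(s)\propto W_s$. Its transitions may depend on the whole data set in any way, and it need not be reversible.

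## 3 Small sets of true covariates are invisible

Let $T$ be the integral operator with kernel $G$ on $L^2(\mu)$, and let $\lambda$ be its largest eigenvalue. Define
$$\rho=\iint G,\qquad \kappa=\iint G^2,\qquad d=\sup_u\int G(u,v)\,\mu(dv),\qquad \zeta=\lambda^2/\kappa,$$
and
$$t_j=n^2\kappa^j\rho^{2(k-j)},\qquad 0\le j\le k .$$
By Lemma 1 in the Appendix, uniformly in $a\ge a_0$,
$$\kappa\le\rho\le1-c,\qquad d\le C\rho,\qquad \rho^2/\kappa\le\zeta\le\rho^{c}. \tag{3.1}$$
In particular $t_j$ increases with $j$.

In this section $J\subseteq s_0$ has $j$ elements and $m=k-j$. A point of $[0,1]^k$ is written $w=(x,z)$, where $x$ holds the coordinates in $J$ and $z$ holds the $m$ hidden coordinates. We write $K(z,z')$ for $K_{s_0\setminus J}(z,z')$.

Our first bound is adequate when $k$ is small compared with $\log n$.

**Result 1.** *We have $\mathrm{KL}(P_j\|Q_j)\le C^k\,t_j(1+\sqrt{t_0})$ for all $j$, and $\mathrm{KL}(P_k\|Q_k)\le Ct_k$.*

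*Proof.* Fix $i$ and condition on the earlier inputs $w_1,\dots,w_{i-1}$. Let $\Sigma\succeq(1-\theta)I$ be the covariance matrix of $y_{<i}$, and let $v_w=(K_{s_0}(w,w_l))_{l<i}$. Put
$$D(w,w')=\theta^2v_w^T\Sigma^{-1}v_{w'}.$$
This is the covariance function of $E[\sqrt\theta f(w)\mid y_{<i}]$, so $|D|\le\theta$. If $w_i=w$, the law of $y_i$ given $y_{<i}$ is $N(\theta v_w^T\Sigma^{-1}y_{<i},\,1-D(w,w))$.

Let $\nu_i$ be the mixture of these laws over $z$, at $x=x_i$. The chain rule, convexity and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_j\|Q_j)\le\sum_{i=1}^nE\,\chi^2(\nu_i\,\|\,N(0,1)).$$
Take conditionally independent draws from the predictive laws at $w$ and $w'$. After averaging over $y_{<i}$, they form a standard bivariate normal pair with correlation $D(w,w')$. Parseval's identity in the Hermite basis therefore yields
$$E\,\chi^2(\nu_i\,\|\,N(0,1))=\sum_{r\ge1}ED^r\le ED+\frac{ED^2}{1-\theta}, \tag{3.2}$$
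where $D=D((x_i,z),(x_i,z'))$ with $z,z'$ independent.

Put $\bar v=\int v_{(x_i,z)}$ and $\Gamma=\int v_{(x_i,z)}v_{(x_i,z)}^T$, both integrals being over $z$. Then $ED\le CE\|\bar v\|^2$ and $ED^2\le CE\|\Gamma\|_{HS}^2$. Since $0\le\bar v_l\le K_J(x_i,x_l)d^m$, we get $E\|\bar v\|^2\le n\kappa^jd^{2m}$.

Next, $\Gamma_{ll'}=K_J(x_i,x_l)K_J(x_i,x_{l'})\gamma_{ll'}$, where $\gamma_{ll'}=\int K(z,z_l)K(z,z_{l'})\le d^m$. For $l\ne l'$ we have $E\gamma_{ll'}\le d^{2m}$ and $E[K_J(x_i,x_l)^2K_J(x_i,x_{l'})^2]\le\kappa^jd^j$. Hence
$$E\|\Gamma\|_{HS}^2\le n\kappa^jd^{2m}+n^2\kappa^jd^{j+3m}=n\kappa^jd^{2m}(1+nd^k).$$
Summing over $i$ and using $d\le C\rho$ proves the first claim.

When $j=k$ we have $0\le D\le\theta$. The series in (3.2) is then at most $ED/(1-\theta)\le Cn\kappa^k$, which proves the second claim. ∎

When $k$ is of order $\log n$, the factor $C^k$ is a power of $n$ and would shift the threshold. The next result removes it.

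**Result 2.** *Suppose that $k\le C_1\log n$, $m\ge c_1\log n$ and $t_j\le n^{-\varepsilon}$, for fixed positive $C_1,c_1,\varepsilon$. Then there is a law $\widetilde P_k$, invariant under permutations of the $k$ columns, such that $\mathrm{TV}(\widetilde P_k,P_k)\to0$ and its $j$-column marginal satisfies $\chi^2(\widetilde P_j\|Q_j)\to0$.*

*Proof.* Fix $\beta$ with $\theta/(1+\theta)<\beta<1/2$, and define $L>0$ by $L^2=8\log n/(1-2\beta)$.

**Step 1: rounding and clipping.** Let $[u]$ be $u$ rounded to a finite grid, and put $f^\circ(w)=f([w])$, with rounding applied to each coordinate. For given $n$, choose the grid so fine that $G([u],[v])\le2^{1/k}G(u,v)$ for all $u,v$, and that replacing $f$ by $f^\circ$ changes $P_k$ by at most $1/n$ in total variation. This is possible because $G$ is continuous and positive and the noise is nondegenerate.

Then $f^\circ(w)=\langle\xi,\Phi(w)\rangle$ for a finite-dimensional standard normal vector $\xi$. The process $f^\circ$ has unit variance, and its covariance satisfies $0\le K^\circ\le2K_{s_0}$.

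Let $\varphi$ be an odd $C^1$ function with $0\le\varphi'\le1$, equal to the identity on $[1-L,L-1]$, and with $\varphi'=0$ outside $[-L,L]$. Replacing $f^\circ$ by $\varphi(f^\circ)$ costs at most $2ne^{-(L-1)^2/2}=o(1)$ in total variation.

Let $\Lambda_t$ be the density of $N(\sqrt\theta\,t,1-\theta)$ relative to $N(0,1)$. In $L^2(N(0,1))$, Mehler's formula gives
$$\langle\Lambda_t,\Lambda_{t'}\rangle=(1-\theta^2)^{-1/2}\exp\Big\{\frac{2\theta tt'-\theta^2(t^2+t'^2)}{2(1-\theta^2)}\Big\}.$$
On the diagonal the exponent equals $\theta t^2/(1+\theta)$. Differentiating in $t$ and $t'$ only adds a quadratic factor, so
$$\|\Lambda_t\|^2+\|\partial_t\Lambda_t\|^2\le Ce^{\beta t^2}. \tag{3.3}$$

Define $\Omega(t)=e^{\beta t^2}$ for $|t|\le L$, and $\Omega(t)=e^{\beta(2L|t|-L^2)}$ otherwise. This function is convex, and
$$\Omega(t)\le\min\{e^{\beta t^2},e^{L|t|}\},\qquad \|\partial_t\Lambda_{\varphi(t)}\|^2\le C\,\Omega(t).$$

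Given $\xi$, the pairs $(x_i,y_i)$ in the modified model are independent. Their density relative to $\mu^{\otimes j}\otimes N(0,1)$ is $1+F(\xi)$, where
$$F(\xi)(x,y)=\int\Lambda_{\varphi(f^\circ(x,z))}(y)\,\mu^{\otimes m}(dz)-1 .$$
The map $F$ takes values in $\mathcal H=L^2(\mu^{\otimes j}\otimes N(0,1))$. It is $C^1$ with bounded derivative, and $\|F\|\le F_*:=Ce^{\beta L^2/2}$.

**Step 2: the derivative of $F$.** Define probability measures on $[0,1]$ by
$$\nu(du)=\rho^{-1}\Big(\int G(u,v)\,\mu(dv)\Big)\mu(du),\qquad \nu'(du)=\kappa^{-1}\Big(\int G(u,v)^2\mu(dv)\Big)\mu(du).$$
Put
$$R(x)=\int\Omega(f^\circ(x,z))\,\nu^{\otimes m}(dz),\qquad N_J(\xi)=\int R(x)^2\,\nu'^{\otimes j}(dx).$$
The function $N_J$ is convex in $\xi$.

Write $\dot\Lambda_w$ for $\partial_t\Lambda_{\varphi(t)}$ evaluated at $t=f^\circ(w)$. The operator $DF\,DF^*$ on $\mathcal H$ has kernel
$$\iint\dot\Lambda_{(x,z)}(y)\,\dot\Lambda_{(x',z')}(y')\,K^\circ((x,z),(x',z')),$$
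the integral being over $z,z'$. By Minkowski's inequality, its $L^2$ norm in $(y,y')$ is at most
$$CK_J(x,x')\iint\Omega(f^\circ(x,z))^{1/2}\,\Omega(f^\circ(x',z'))^{1/2}K(z,z').$$
Since $K\ge0$, the Cauchy–Schwarz inequality bounds this by $CK_J(x,x')\rho^m\{R(x)R(x')\}^{1/2}$. Square, integrate over $x,x'$, and use $2R(x)R(x')\le R(x)^2+R(x')^2$. This gives
$$\|DF\,DF^*\|_{HS}^2\le C\kappa^j\rho^{2m}N_J(\xi). \tag{3.4}$$

**Step 3: $N_J$ has bounded moments of every order.** Fix an integer $r\ge1$. Jensen's inequality gives
$$EN_J^r\le\sup_xE\prod_{h=1}^{2r}\Omega(f^\circ(x,z_h)),$$
where the $z_h$ are independent with law $\nu^{\otimes m}$. Choose $\delta>0$ with $2\beta(1+4r\delta)<1$, and condition on the $z_h$.

Suppose first that $K(z_h,z_{h'})\le\delta$ for all $h\ne h'$. The covariance matrix of $(f^\circ(x,z_h))_h$ then has norm at most $1+4r\delta$. The conditional expectation is therefore at most $\{1-2\beta(1+4r\delta)\}^{-r}$.

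Otherwise, Hölder's inequality and $\Omega(t)\le e^{L|t|}$ bound it by $2e^{2r^2L^2}$, which is a fixed power of $n$. By (3.1), $\nu\le C\mu$. So for every $b\ge1$ this second case has probability at most
$$4r^2\delta^{-b}\Big(\iint G^b\,d\nu\,d\nu\Big)^m\le4r^2\delta^{-b}\Big(C\int_{\mathbb R}g(t)^b\,dt\Big)^m .$$
As $g<1$ away from zero, $\int g^b\to0$ when $b\to\infty$. Since $m\ge c_1\log n$, a large fixed $b$ makes the contribution of this case vanish.

Thus $EN_J^r\le C_r$. Now define the closed convex set
$$\mathcal C=\{\xi:\ N_J(\xi)\le n^{\varepsilon/2}\text{ for every }J\subseteq s_0\text{ with }|J|=j\}.$$
There are at most $2^k\le n^{C_1}$ sets $J$. By Markov's inequality, $\Pr(\xi\notin\mathcal C)$ decays faster than every power of $n$.

Let $\widetilde P_k$ be the law of the modified model with $\xi$ conditioned on $\mathcal C$. It is invariant under permutations of the columns, and $\mathrm{TV}(\widetilde P_k,P_k)\to0$.

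**Step 4: the second moment.** Let $\xi,\xi'$ be independent and conditioned on $\mathcal C$. Then
$$1+\chi^2(\widetilde P_j\|Q_j)=E\,(1+\langle F(\xi),F(\xi')\rangle)^n\le E\exp\{n\langle F(\xi),F(\xi')\rangle\}. \tag{3.5}$$

We first center $F$. For standard normal $t$ we have $E\Lambda_t=1$. By (3.3), the unconditional mean of $F$ therefore has norm at most
$$CE\big[e^{t^2/4};\,|t|>L-1\big]\le Ce^{-(L-1)^2/4}.$$
Hence $\bar F=E[F\mid\mathcal C]$ satisfies
$$nF_*\|\bar F\|\le Cn\,e^{\beta L^2/2-(L-1)^2/4}+2nF_*^2\Pr(\xi\notin\mathcal C)\to0,$$
by the choice of $L$. Replacing $F$ by $F-\bar F$ changes the exponent in (3.5) by at most $3nF_*\|\bar F\|=o(1)$.

By (3.4), the map $\sqrt n(F-\bar F)$ satisfies the hypothesis of Lemma 2 with $\sigma^2=Ct_jn^{\varepsilon/2}\le Cn^{-\varepsilon/2}$. That lemma bounds (3.5) by $\exp\{o(1)+7\sigma^2\}$, which tends to $1$. ∎

Together, the two results cover every sequence $(k,a)$.

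**Theorem 1.** *Suppose that $t_j\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. Then there is a measure $P^\circ\le P_k$, invariant under permutations of the columns and with total mass tending to $1$, whose $j$-column marginal has a density $L_j^\circ$ satisfying*
$$\int(L_j^\circ)^2\,dQ_j\le1+o(1).$$
*In particular, $\mathrm{TV}(P_j,Q_j)\to0$.*

*Proof.* We may assume $\varepsilon\le1$. Let $c_0$ be a small constant depending on $\varepsilon$. For each $n$, one of three cases applies.

*Case 1: $t_k\le n^{-\varepsilon/2}$.* Take $P^\circ=\min(P_k,Q_k)$. Its mass tends to $1$ by Result 1 and Pinsker's inequality, and $L_j^\circ\le1$.

*Case 2: $k\le c_0\log n$.* For small $c_0$ we have $2^k\le n^{\varepsilon/16}$, and Result 1 gives $\mathrm{TV}(P_j,Q_j)\le n^{-\varepsilon/4}$. Let $L_J=(dP_j/dQ_j)(y,X_J)$ and $\delta=n^{-\varepsilon/8}$. Then
$$P_k(L_J>1+\delta)\le2\,\mathrm{TV}(P_j,Q_j)/\delta\le2n^{-\varepsilon/8}.$$
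Let $P^\circ$ be the restriction of $P_k$ to the event that $L_J\le1+\delta$ for all $J$ of size $j$. Its mass tends to $1$, and $L_j^\circ\le1+\delta$.

*Case 3: neither of the above.* Here $\rho^k\ge\kappa^k\ge n^{-3}$. By (3.1) this gives $k\le C\log n$, and since $k>c_0\log n$ it also gives $\rho\ge e^{-3/c_0}$. Furthermore,
$$\rho^{-m}\ge(\kappa/\rho^2)^m=t_k/t_j\ge n^{\varepsilon/2},$$
so $m\ge c\log n$. Result 2 applies, and we take $P^\circ=\min(P_k,\widetilde P_k)$.

In all cases $\int(L_j^\circ-1)^2dQ_j\to0$, which proves the last assertion. ∎

**Remark 1.** By Jensen's inequality, the same second moment bound holds for fewer than $j$ columns. A single measure $P^\circ$ serves all subsets of $s_0$ of size at most $j$, which is what Section 5 requires.

## 4 Recovery above the threshold

For $|s|=j$, consider the statistic $\sum_{i<i'}y_iy_{i'}K_s(x_i,x_{i'})$. It is the derivative, at $\theta=0$, of the log Bayes factor of model $s$ against pure noise. To obtain bounds that hold for all $s$ at once, we use its median-of-means version (see Joly and Lugosi, 2016). When $t_0$ is large, the marginal screening of Fan and Lv (2008) is enough.

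**Result 3.** *Suppose that $1\le j\le k$ and $t_j\ge n^{\varepsilon}$. There are tests $\Psi_s(y,X_s)\in\{0,1\}$ for $|s|=j$, each computable with $O(jn^2)$ arithmetic operations and kernel evaluations, such that for large $n$ and every value of $s_0$,*
$$P(\Psi_s=1\text{ for some }s\not\subseteq s_0\mid s_0)\le e^{-n^c},\qquad P(\Psi_s=0\text{ for some }s\subseteq s_0\mid s_0)\le n^{-c}.$$

*Proof.* Since $1\le t_j\le n^2\rho^k$, we have $k\le C\log n$. Hence $p^j\le\exp(n^{o(1)})$.

*Case 1: $t_0\ge n^{\varepsilon/2}$.* Let $\psi(u)=u-\int v\,\mu(dv)$, $V_l=n^{-1}\sum_iy_i\psi(x_{il})$ and $\delta=\varepsilon/16$. Set $\Psi_s=1$ if $|V_l|>n^{\delta-1/2}$ for all $l\in s$.

We have $\|y\|^2\le n^{1+\delta}$ except with probability $2ne^{-n^\delta/2}$. For such $y$ and $l\notin s_0$, Hoeffding's inequality bounds the probability of $|V_l|>n^{\delta-1/2}$ by $2e^{-2n^\delta}$.

For $l\in s_0$, the variable $E[V_l\mid f]$ is centered normal with variance $\theta\rho^{k-1}\langle\psi,T\psi\rangle\ge c\rho^k$, by Lemma 1. Also $E\operatorname{Var}(V_l\mid f)\le1/n$. Therefore
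$$P(|V_l|\le n^{\delta-1/2})\le n^{-2\delta}+Cn^\delta(n\rho^k)^{-1/2}\le Cn^{-\varepsilon/16}.$$
Union bounds finish this case.

*Case 2: $t_0<n^{\varepsilon/2}$.* Now $\rho^{-j}\ge t_j/t_0\ge n^{\varepsilon/2}$, so $\zeta^j\le n^{-c}$ by (3.1).

Put $\Delta=\kappa^j\rho^{k-j}$, so that $\kappa^{j/2}=n\Delta/\sqrt{t_j}$. Given $f$, the observations are independent. For two of them let $h_s=yy'K_s(x,x')$, and define
$$u_s=E[h_s\mid f],\qquad A_s=E\big[(E[h_s\mid x,y,f])^2\mid f\big],\qquad B_s=E[h_s^2\mid f].$$

Let $I=s\cap s_0$ and $i=|I|$. Integrating $f$ over the coordinates outside $I$ gives a Gaussian process with covariance $\rho^{k-i}K_I$. Its Karhunen–Loève expansion shows that
$$u_s=\theta\rho^{j+k-2i}\sum_r\lambda_{I,r}^2\,\xi_r^2,$$
where the $\lambda_{I,r}$ are the eigenvalues of $T^{\otimes i}$ and the $\xi_r$ are independent standard normal. We have $\sum_r\lambda_{I,r}^2=\kappa^i$ and $\sum_r\lambda_{I,r}^4\le\zeta^i\kappa^{2i}$. Using $\rho^2/\kappa\le\zeta$, we obtain
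$$Eu_s=\theta\Delta(\rho^2/\kappa)^{j-i},\qquad \operatorname{Var}u_s\le2\Delta^2\zeta^{j}. \tag{4.1}$$

Next, $E[U^2V^2]\le3EU^2EV^2$ for centered jointly normal $U,V$. Conditioning on the inputs gives $EB_s\le3\kappa^j$ and
$$EA_s\le3E[K_s(x,x')K_s(x,x'')K_{s_0}(x',x'')]=3(\operatorname{tr}T^3)^i\,\|T1\|^{2(j-i)}\rho^{k-i}.$$
Since $\operatorname{tr}T^3\le\kappa^{3/2}$ and $\|T1\|^2\le\lambda\rho\le\kappa^{1/2}\rho$, the last expression is at most $3\kappa^{j/2}\Delta$. Thus
$$EA_s\le3n\Delta^2/\sqrt{t_j},\qquad EB_s\le3n^2\Delta^2/t_j. \tag{4.2}$$

The variables $u_s,A_s,B_s$ are Gaussian polynomials of degree at most four. Fix a small $\delta>0$. By Result 8 and (4.1), outside an event of probability $e^{-n^c}$ we have, uniformly in $s$,
$$|u_s-Eu_s|=o(\Delta),\qquad A_s\le n^\delta EA_s,\qquad B_s\le n^\delta EB_s .$$

Form $\lceil n^\delta\rceil$ disjoint blocks of observations, of equal size $N\sim n^{1-\delta}$. In each block, average $h_s$ over all pairs. For $f$ as above, (4.2) bounds the conditional variance of this average by
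$$4A_s/N+4B_s/N^2\le C\Delta^2\big(n^{2\delta-\varepsilon/2}+n^{3\delta-\varepsilon}\big)=o(\Delta^2).$$
Let $U_s$ be the median of the block averages. Chebyshev's and Hoeffding's inequalities give $|U_s-u_s|=o(\Delta)$ for all $s$, except with probability $p^je^{-n^\delta/8}$.

Set $\Psi_s=1$ if $U_s>\theta\Delta(1+\rho^2/\kappa)/2$. Since $\rho^2/\kappa\le1-c$, the claim follows from (4.1). ∎

## 5 The cost of finding the true model

We extend the measure $P^\circ$ of Theorem 1 to $(s_0,y,X)$ by drawing $s_0$ uniformly and the irrelevant columns independently. Then $P^\circ\le P$, and its mass $\alpha_n$ tends to $1$.

### 5.1 Statistics of low order

**Result 4.** *If $t_j\le n^{-\varepsilon}$, then $\mathcal R_j\to1$.*

*Proof.* Under $P^\circ$, let $h_i(\cdot\mid y)$ be the conditional density of $i$ true columns given $y$. Put $H(y)=\int h_j^2\ge1$. Theorem 1 gives
$$\int(L_0^\circ)^2(H-1)\,dQ_0\le1+o(1)-\alpha_n^2\to0 .$$
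By Cauchy–Schwarz, $P^\circ(H>2)\to0$. We remove this set of $y$ from $P^\circ$, keeping the notation $\alpha_n$ for the mass. Then $\int h_i^2\le2$ for all $i\le j$.

Fix $y$, and let $\widetilde E$ denote conditional expectation given $y$ under $P^\circ$. The set $s_0$ is still uniform. Let $S$ have order $j$, and let $S=\sum_{|I|\le j}S_I(X_I)$ be its Hoeffding decomposition over the columns in $L^2(\mu^{\otimes np})$. The components are orthogonal, and $S_I$ integrates to zero in each column of $I$. We write $\|\cdot\|$ for the norm of this space.

Given $s_0$, the mean of $S_I$ vanishes unless $I\subseteq s_0$. In that case its absolute value is at most $\sqrt2\|S_I\|$. Consequently, for large $n$,
$$|\widetilde E[S\mid1\in s_0]|\le\sqrt2\sum_I(k/p)^{|I\setminus\{1\}|}\|S_I\|\le2e^{k^2/(2p)}\|S\|\le3\|S\|. \tag{5.1}$$

We next bound $\widetilde ES^2$ from below. Let $S'=\sum_{I\cap s_0=\emptyset}S_I$, so that $\widetilde ES'^2\le\|S\|^2$. Given $s_0$ and a set $I$ disjoint from it, the mean of $S_{I'}S_I$ vanishes unless $I'\setminus s_0=I$.

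The terms with $I'=I$ contribute at least $(1-jk/p)\|S\|^2$ to $\widetilde E[SS']$. A pair $I\subset I'$ with $|I'\setminus I|=i\ge1$ contributes at most $\sqrt2(k/p)^i\|S_I\|\|S_{I'}\|$ in absolute value. Each $I$ occurs in at most $p^i$ such pairs, and each $I'$ in at most $j^i$. By Cauchy–Schwarz, these pairs contribute in total at most
$$\sqrt2\sum_{i\ge1}(k^2j/p)^{i/2}\|S\|^2=o(\|S\|^2).$$
Thus $\widetilde E[SS']\ge(1-o(1))\|S\|^2$, and hence $\widetilde ES^2\ge(1-o(1))\|S\|^2$, uniformly in $y$ and $S$.

Combine this with (5.1) and integrate over $y$. Apply Cauchy–Schwarz to the remaining measure $P-P^\circ$, which gives mass $(1-\alpha_n)k/p$ to $\{1\in s_0\}$. We obtain
$$|E[S\,1\{1\in s_0\}]|\le\Big(4\sqrt{k/p}+\sqrt{1-\alpha_n}\Big)\sqrt{(k/p)\,ES^2}.$$
Therefore $\mathcal R_j\ge1-(4\sqrt{k/p}+\sqrt{1-\alpha_n})^2\to1$. ∎

### 5.2 Markov chain Monte Carlo

Let $\tau$ be the first time at which a sampler holds more than $j$ true covariates.

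**Result 5.** *Suppose that $t_j\le n^{-\varepsilon}$ and $1\le\ell\le j$. Fix $\eta>0$ and put $T_n=p^{(1-\eta)(j-\ell+1)}$. The following hold for every $\ell$-local sampler.*

*(a) If the score is sparse and the chain starts from $\Pi$ conditioned on $|s\cap s_0|\le j$, assumed to have positive mass, then $P(\tau\le T_n)\to0$.*

*(b) If the score is Bayesian, $W_\emptyset>0$, and the chain starts from $\Pi$ conditioned on the empty model, then $P(\tau\le T_nW_\emptyset/\phi_n(y))\to0$.*

*Proof.* Put $i_0=j-\ell+1$ and $\mathcal B=\{s:i_0\le|s\cap s_0|\le j\}$. At time $\tau-1$ the chain is in $\mathcal B$. If it starts from $\Pi(\cdot\mid\mathcal E)$, its law at every time is at most $\Pi/\Pi(\mathcal E)$. So for every $t>0$,
$$P(\tau\le t\mid s_0,y,X)\le t\,\Pi(\mathcal B)/\Pi(\mathcal E). \tag{5.2}$$

For $I\subseteq s_0$, let $Z_I=\sum_{s\cap s_0=I}W_s$. Define, with $0/0=0$,
$$V_I=\frac{Z_I}{\sum_{I'\subseteq I}Z_{I'}}\ \text{ in case (a)},\qquad V_I=\frac{Z_I}{\phi_n(y)}\ \text{ in case (b)}.$$
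Let $V$ be the sum of $V_I$ over $i_0\le|I|\le j$. The ratio $\Pi(\mathcal B)/\Pi(\mathcal E)$ is at most $V$ in case (a), and equals $V\phi_n(y)/W_\emptyset$ in case (b).

Let $I$ be a uniform $i$-subset of $s_0$. We claim that for large $n$,
$$E_QV_I\le(2M/p)^i. \tag{5.3}$$
In case (b), integration over $y$ gives $\pi\{s:s\cap s_0=I\}\le(M/p)^i$.

In case (a), condition on the data and on $s_0\setminus I$. Under $Q$, the set $I$ is then uniform among the $i$-subsets of the other $p-k+i$ indices. Moreover, $V_I$ is the probability that $s\supseteq I$ when $s$ is drawn proportionally to $W_s$ among the sets avoiding $s_0\setminus I$. Each such $s$ has at most $M$ elements, which proves (5.3).

Given $s_0$, the variable $V_I$ depends only on $y$, $X_I$ and the irrelevant columns. Theorem 1 and Cauchy–Schwarz therefore give $\int\sqrt{V_I}\,dP^\circ\le(2E_QV_I)^{1/2}$ for the random set $I$ above. By subadditivity of the square root,
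$$\int\sqrt V\,dP^\circ\le\sqrt2\sum_{i\ge i_0}k^i(2M/p)^{i/2}\le2(2k^2M/p)^{i_0/2}.$$
Since $\alpha_n\to1$ and $k^2M=p^{o(1)}$, we get $T_nV\to0$ in $P$-probability. Both claims now follow from (5.2). ∎

**Remark 2.** The factor $W_\emptyset/\phi_n(y)$ in (b) is mild. Suppose the empty model is $N(0,\sigma^2I_n)$ with a fixed inverse-gamma prior on $\sigma^2$. Integrating over $1\le\sigma^2\le1+1/n$ shows that the factor is at least $c\,\pi(\emptyset)/n$ for every $y$.

### 5.3 The threshold

**Theorem 2 (Main theorem).** *Assume (A1)–(A3). Fix $\varepsilon>0$ and let $1\le j=j_n\le k$.*

*(i) If $t_j\ge n^{\varepsilon}$, then $s_0$ can be recovered, with probability tending to $1$, in $O(jn^2p^j)$ operations. Moreover, $\mathcal R_j\to0$ and*
$$\sum_{|s|=k,\ s\ne s_0}BF_{s,s_0}\to0\quad\text{in probability}.$$

*(ii) If $t_j\le n^{-\varepsilon}$, then $\mathcal R_j\to1$, and every $\ell$-local sampler with $\ell\le j$ obeys the lower bounds of Result 5. If also $t_k\ge n^\varepsilon$, the posterior under the uniform prior on $k$-subsets concentrates on $s_0$. Yet, for each fixed $\eta>0$, every $\ell$-local sampler for that posterior has mixing time at least $p^{(1-\eta)(j-\ell+1)}$ with probability tending to $1$.*

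*(iii) If $t_k\to0$, every selector $\hat s$ of size $k$ satisfies $E|\hat s\cap s_0|=o(k)$.*

*Proof.* (i) Let $\hat s$ be the union of the sets $s$ with $\Psi_s=1$. Result 3 gives $P(\hat s=s_0)\to1$.

The statistic $S=\binom{k-1}{j-1}^{-1}\sum_{|s|=j,\,s\ni1}\Psi_s$ has order $j$. If no test gives a false positive, then $S=0$ when $1\notin s_0$, and $0\le S\le1$ otherwise. If all tests are correct, then $S=1\{1\in s_0\}$. Hence
$$E(S-1\{1\in s_0\})^2\le p^{2j}e^{-n^c}+(k/p)n^{-c}=o(k/p).$$

Let $\Pi$ be the posterior under the uniform prior on $k$-subsets. It is the conditional law of $s_0$ given the data, so
$$E\,\Pi(s_0)=E\sum_s\Pi(s)^2\ge\{E\,\Pi(\hat s)\}^2=P(\hat s=s_0)^2\to1 .$$
The sum of the Bayes factors equals $1/\Pi(s_0)-1$, and so tends to zero.

(ii) The first two assertions are Results 4 and 5. If $t_k\ge n^\varepsilon$, then $j<k$, and (i) gives $\Pi(s_0)\to1$ in probability. The posterior is a sparse score with $M=k$. By Result 5(a), there is an initial law from which the chain reaches $s_0$ by time $T_n$ with vanishing probability. This gives the bound on the mixing time.

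(iii) Result 1 gives $\mathrm{TV}(P,Q)\to0$, while $E_Q|\hat s\cap s_0|=k^2/p=o(k)$. ∎

**Remark 3.** The exponent in Result 5(a) is essentially the best possible. Suppose $t_j\ge n^\varepsilon$, and call $s$ admissible if $|s|\le k$ and $\Psi_{s'}=1$ for every $j$-subset $s'$ of $s$. Give weight $1$ to admissible sets of size less than $k$, weight $p^{k+1}$ to admissible sets of size $k$, and weight $0$ to all other sets.

When all tests are correct, the admissible sets are the subsets of $s_0$ and the sets of size less than $j$. There are at most $2p^{j-1}+2^k$ of them, so the normalized score concentrates on $s_0$.

Until it hits $s_0$, the single-flip Metropolis chain is a symmetric walk on these sets with edge probabilities $1/p$. Every admissible set is within $2k$ edges of $s_0$. The commute time identity then bounds the expected hitting time by $2kp(2p^{j-1}+2^k)\le p^jn^{O(1)}$.

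**Remark 4.** The hard regime lies below the sample size needed for prediction. By the proof of Result 1, even if $s_0$ is known, the data reduce the predictive variance by at most $Cn\kappa^k\le C\sqrt{t_0}$ on average. So when $t_0\to0$ and $t_k\ge n^\varepsilon$, Bayes factors identify the covariates of a function that cannot be predicted at all. Conversely, if $n\kappa^k\ge n^\varepsilon$, then $t_0\ge n^{2\varepsilon}$ and linear screening finds $s_0$.

## 6 Illustrations

### 6.1 Fixed length-scale and a growing true model

Let $a$ be fixed, let $k/\log n\to\gamma>0$, and let $p=\lfloor n^r\rfloor$ for some $r>0$. Then
$$\frac{\log t_j}{2\log n}=1-\gamma\log\frac1\rho+\frac{j}{\log n}\log\frac{\sqrt\kappa}{\rho}+o(1).$$
Define
$$\gamma_c=\frac1{\log(1/\rho)},\qquad\gamma_s=\frac2{\log(1/\kappa)},\qquad \alpha(\gamma)=\frac{\gamma\log(1/\rho)-1}{\log(\sqrt\kappa/\rho)}.$$
Since $\rho^2<\kappa$, we always have $\gamma_c<\gamma_s$. Applying Theorem 2 and Remark 3 with $j$ slightly below and slightly above $\alpha(\gamma)\log n$ gives three phases.

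**Theorem 3.** *In this setting the following hold.*

*(a) If $\gamma<\gamma_c$, the true model can be found in $O(np)$ operations.*

*(b) If $\gamma_c<\gamma<\gamma_s$, Bayes factors identify $s_0$ among all models of size $k$. For each $\eta>0$, we have $\mathcal R_j\to1$ if $j\le(1-\eta)\alpha(\gamma)\log n$, and $\mathcal R_j\to0$ if $j\ge(1+\eta)\alpha(\gamma)\log n$. Every $o(\log n)$-local sampler for a sparse score, started as in Result 5(a), needs at least*
$$\exp\{(r\alpha(\gamma)+o(1))(\log n)^2\}$$
*steps to reach $s_0$ with probability tending to $1$. A single-flip sampler attains this exponent.*

*(c) If $\gamma>\gamma_s$, no selector of size $k$ recovers a non-vanishing fraction of $s_0$.*

Mukhopadhyay and Bhattacharya (2018) treat the squared exponential kernel under a condition that bounds the off-diagonal row sums of the kernel matrix. Here the expected row sum is $(n-1)\rho^k$. It diverges for $\gamma<\gamma_c$ and vanishes for $\gamma>\gamma_c$. Bounded expected row sums thus correspond, up to the boundary, to phases (b) and (c). In that regime, removing the separation of the prior means makes selection either hard or impossible.

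As an example, take uniform $\mu$ and the squared exponential kernel with $a^2=10$. Then $\rho\approx0.593$ and $\kappa\approx0.460$. Bayes factors need about $1.47^k$ observations, whereas polynomial-time methods in our two classes need about $1.69^k$.

### 6.2 Fixed true model and a short length-scale

Let $k$ be fixed and $a=n^\delta$ with $\delta>0$. By Lemma 1, both $\rho$ and $\kappa$ are of order $1/a$. So $t_j$ is of order $n^2a^{j-2k}$, and Theorem 2 gives a staircase of polynomial costs.

**Theorem 4.** *Let $2\le j\le k$, and suppose that*
$$k-\frac j2<\frac1\delta<k-\frac{j-1}2 .$$
*Then $\mathcal R_{j-1}\to1$ and $\mathcal R_j\to0$, and $s_0$ can be found in $O(n^2p^j)$ operations. Every $1$-local sampler for a sparse score, started as in Result 5(a), needs at least $p^{j-1-o(1)}$ steps to reach $s_0$ with probability tending to $1$, even if each step scans all $p$ covariates.*

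In this regime, each additional factor $p$ of computation reduces the required sample size by a factor $\sqrt a$. The staircase runs from $a^{k-1/2}$ at order one down to the statistical limit $a^{k/2}$.

## 7 Summary, conclusion and open directions

The sequence $t_j$ determines how many covariates must be examined together in Gaussian process variable selection. Its last term governs consistency of the Bayes factor, and its first terms govern screening. In between, the model is correctly specified and the posterior concentrates on the truth, yet neither informed proposals nor tempering can make a local sampler fast.

Three questions remain open. First, we have not resolved the window $t_j=n^{o(1)}$, where powers of $\log p$ should appear. Second, we assume independent covariates and a common length-scale. Third, our exponents are exact for the two stated classes only. Algebraic methods such as fast matrix multiplication may reduce them by a constant factor, as they do for sparse parities (Valiant, 2015).

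## Appendix

We first state three known results.

**Result 6** (Caffarelli, 2000). *Let $\mathcal C\subseteq\mathbb R^N$ be closed and convex, with positive Gaussian measure. The standard Gaussian measure conditioned on $\mathcal C$ is the image of the standard Gaussian measure under a $1$-Lipschitz map.*

**Result 7** (Maurey–Pisier inequality; Pisier, 1986). *Let $\xi,\eta$ be independent standard normal vectors, and let $u$ be a real Lipschitz function with $Eu(\xi)=0$. Then*
$$Ee^{u(\xi)}\le E\exp\{\tfrac\pi2\langle\nabla u(\xi),\eta\rangle\}.$$

**Result 8** (see Janson, 1997, Chapters 5 and 6). *Let $V$ belong to the sum of the Wiener chaoses of order at most four. Then $\Pr(|V|>xE|V|)\le Ce^{-c\sqrt x}$ for all $x>0$, with absolute constants $c,C$.*

**Lemma 1.** *Let $\psi(u)=u-\int v\,\mu(dv)$. Uniformly in $a\ge a_0$, each of $\rho$, $\kappa$, $\lambda$, $d$ and $\langle\psi,T\psi\rangle$ lies between $c/a$ and $C/a$, and (3.1) holds.*

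*Proof.* The function $g$ is the characteristic function of a probability density, so $0<g<1$ away from zero. Thus $\kappa\le\rho<1$. Schur's test gives
$$\rho\le\lambda\le d\le\|q\|_\infty\|g\|_1/a,$$
and $\langle\psi,T\psi\rangle\le\lambda$. This proves the upper bounds.

For a fixed nonzero integrable $h$,
$$\iint h(u)h(v)g(a(u-v))\,du\,dv=\frac1{2\pi a}\int|\hat h(\omega)|^2\hat g(\omega/a)\,d\omega\ge\frac{c_h}a,$$
because $\hat g$ is bounded below on compact sets. Take $h=q$ and $h=\psi q$. Then take $h=q$ with $g^2$ in place of $g$, noting that $g^2$ also has a positive Fourier transform. This proves the lower bounds.

The same identity shows that $T$ is injective, so it has more than one positive eigenvalue and $\zeta<1$. Both $\rho$ and $\zeta$ are continuous in $a$ and are $O(1/a)$, so both are at most $1-c$. For large $a$ we have $\zeta\le C/a\le\rho^{1/2}$. On the remaining compact range of $a$, we have $\zeta\le\rho^c$ for small $c$. Finally, $\rho\le\lambda$ gives $\rho^2/\kappa\le\zeta$. ∎

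**Lemma 2.** *Let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^N$, each conditioned on a closed convex set $\mathcal C$ of positive measure. Let $F$ be a $C^1$ map with bounded derivative from $\mathbb R^N$ to a separable Hilbert space, with $EF(\xi)=0$. If $\|DF\,DF^*\|_{HS}\le\sigma\le1/4$ on $\mathcal C$, then*
$$E\exp\langle F(\xi),F(\xi')\rangle\le e^{7\sigma^2}.$$

*Proof.* Let $\mathcal T$ be the map of Result 6. By continuity its range lies in $\mathcal C$. Put $\tilde F=F\circ\mathcal T$. Almost everywhere $\|D\mathcal T\|\le1$, so
$$0\preceq D\tilde F\,D\tilde F^*\preceq(DF\,DF^*)\circ\mathcal T.$$
Hence $\|D\tilde F\,D\tilde F^*\|_{HS}\le\sigma$ almost everywhere.

Let $\omega,\omega',\eta,\eta'$ be independent standard normal vectors. Apply Result 7 first in $\omega$ and then in $\omega'$, holding the other variables fixed. This gives
$$E\exp\langle\tilde F(\omega),\tilde F(\omega')\rangle\le E\exp\{\tfrac{\pi^2}4\eta^TB\eta'\},\qquad B=D\tilde F(\omega)^*D\tilde F(\omega').$$
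By Cauchy–Schwarz for the trace,
$$\|B\|_{HS}^2=\operatorname{tr}\big[D\tilde F(\omega)D\tilde F(\omega)^*\,D\tilde F(\omega')D\tilde F(\omega')^*\big]\le\sigma^2 .$$
Integration over $\eta,\eta'$ yields $\det(I-\tfrac{\pi^4}{16}B^TB)^{-1/2}$. Since $\pi^4/16<7$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, this is at most $e^{7\sigma^2}$. ∎
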